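\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\avg}{\frac1n\sum_i}

\begin{document}

\title{Minimax Robust Estimators for High--Dimensional Generalized Linear Models with Log--Concave Likelihood and Normal Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
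\maketitle

\begin{abstract}
In a generalized linear model (GLM), observations of high leverage can be both the most informative and the most dangerous. We determine how accurate a robust estimator can be when an adversary replaces up to $k$ of the $n$ observations. We assume a known positive density that is log-concave in the linear predictor, standard normal covariates and an $s$-sparse slope in $\mathbb R^p$. For every intercept and signal strength, the minimax error for the direction of the slope is given by an explicit two-point modulus, up to universal constant factors in $n$ and $k$. This holds provided that $d_0=s\log(ep/s)$ is at most $k$ and at least of the order of the logarithm of a grid size $N$. We also give a deterministic algorithm that is polynomial in $n$, $p$ and $N$, given one- and two-dimensional integrals of the density. It attains the modulus, with a loss of at most $\log(en/k)$ in the number of outliers, if $s=p$ or if only responses are contaminated. In the remaining case it does so with $s^2\log(ep)$ in place of $d_0$. For Poisson regression with zero intercept and signal strength of order $\sqrt{\log(n/d_0)}$ we compute the minimax exponent, which has four regimes. In one of them the minimax error is polynomially larger than the sum of the error without outliers and the bias in infinite samples.
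\end{abstract}

\section{Introduction}

Robust estimators for GLMs are usually built by limiting the contribution of each observation to a loss function or an estimating equation. The estimators of Cantoni and Ronchetti (2001) clip Pearson residuals, and the MT-estimators of Valdora and Yohai (2014) apply a bounded loss after stabilizing the variance. Penalized estimators for problems with many covariates were studied by Avella-Medina and Ronchetti (2018), Bianco et al.\ (2022) and Valdora and Agostinelli (2023). The last paper is our starting point. Its asymptotic results keep the dimension fixed, its bias bound concerns contaminated responses, and its deterministic initial estimator has no theoretical guarantee. It also observes that weights on the covariates, the usual protection against leverage outliers, can make an estimator less robust, because they remove good observations of high leverage as well. The theory of weighted penalized estimators is left open there.

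This observation raises a question about all estimators. Consider Poisson regression with standard normal covariates, zero intercept and a slope of norm $r$. The Fisher information in a direction orthogonal to the slope is $e^{r^2/2}$, and it is carried by a fraction of roughly $e^{-r^2/2}$ of the sample. An estimator that relies on these observations is misled by that many outliers. An estimator that discards them loses an exponential factor. Which observations should be used, what error is then possible, and can it be reached by a feasible algorithm?

Let $\eps$ be the fraction of outliers. For normal linear regression with unit noise the minimax error is $\sqrt{p/n}+\eps$ (Gao, 2020), and the bias $\eps\sqrt{\log(1/\eps)}$ can be reached in polynomial time (Pensia et al., 2025). Halfspaces can be learned with error $O(\eps)$ (Diakonikolas et al., 2018). For GLMs much less is known. Prasad et al.\ (2020) obtain a bias of order $\sqrt\eps$ under bounded curvature, which excludes the Poisson model. Awasthi et al.\ (2022) obtain $\eps\exp\{O(\sqrt{\log(1/\eps)})\}$ for Poisson regression with sub-Gaussian covariates and bounded $r$. Zarifis et al.\ (2025) treat monotone links under normal covariates, but their guarantee is for the squared prediction loss. Baraud and Chen (2020) cover all exponential families and all designs. Their estimator has no known polynomial algorithm, and their Hellinger bound again corresponds to a bias of order $\sqrt\eps$ in regular models. The role of $r$ in Poisson regression was studied recently by Lerasle and Roche (2026), for maximum likelihood without outliers.

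Here we answer the question for all GLMs with a positive log-concave likelihood and normal covariates of known covariance. Theorem \ref{th:minimax} identifies the minimax error for the direction of the slope, at each intercept and signal strength, under the two conditions on $d_0$ given in the abstract. Informally, estimating the direction from $n$ contaminated observations is as hard as testing between two given directions from $n/d_0$ contaminated observations. Theorem \ref{th:poly} gives polynomial-time estimators that need no starting value and lose only a logarithmic factor in $\eps$. They pay an additional price only when the slope is sparse and the covariates are contaminated. No bound on the curvature, the moments or the signal strength enters the constants. Theorem \ref{th:poisson} evaluates the minimax error for Poisson regression. It shows that the usual benchmark, the larger of the clean error and the contamination bias (Chen et al., 2016), can be too small by a polynomial factor.

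Several ingredients are known. Our divergence comes from the clipped likelihood ratio of Huber (1965), and two-point moduli were developed by Donoho and Liu (1991); see Compton and Valiant (2025) for location models. Gaussian smoothing of scores appears in Gupta et al.\ (2022) and in message passing (Barbier et al., 2019). The weights follow Diakonikolas et al.\ (2016, 2019), the successive refinement follows Awasthi et al.\ (2017), and the last step is a minimum distance rule in the manner of Yatracos (1985). Reusing data through short descriptions of the iterates is an idea from Dwork et al.\ (2015). Diakonikolas et al.\ (2026) contaminate many hypotheses at once to prove a lower bound for linear regression, and find a logarithmic interaction between $n$ and $\eps$ under a weaker adversary. The main new tool is Lemma \ref{lem:info}. It shows that, under log-concavity, statistics that are linear in the covariates capture the information available to a robust test.

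Sections \ref{sec:model} and \ref{sec:est} define the modulus and the estimators, and Section \ref{sec:tuning} treats the tuning constants. The general theorems are in Section \ref{sec:results}, the Poisson case is in Section \ref{sec:poisson}, and Section \ref{sec:conclusion} lists what remains open. Proofs are collected in Appendix \ref{app:proofs} and the cost of the algorithm is examined in Appendix \ref{app:comp}.

\section{The model and its modulus of continuity}\label{sec:model}

For $\bb=(\beta_0,\bb_1)\in\mathbb R\times\mathbb R^p$, let $P_{\bb}$ be the law of $(y,\x)$ when $y\mid\x$ has density $f(\cdot\mid\beta_0+\x^\top\bb_1)$ with respect to a fixed $\sigma$-finite measure. We write the true parameter as $\bb_*=(a,r\bth)$, where $r\ge0$ and $\|\bth\|=1$, and we assume the following.
\begin{itemize}
\item[A1] $\x\sim N_p(\mathbf 0,\mathbf I)$ with $p\ge3$, and $\bth$ has at most $s$ non-zero entries, where $2\le s\le p$.
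\item[A2] $f$ is known and positive, and $\eta\mapsto\log f(y\mid\eta)$ is concave on $\mathbb R$ for every $y$.
\end{itemize}
Assumption A2 holds for logistic, probit, complementary log-log and Poisson regression. It also holds for gamma and negative binomial regression with log link and known shape, and for linear regression with a known positive log-concave error density.

A sample of size $n\ge3$ is drawn from $P_{\bb_*}$. An adversary who sees it replaces at most $k\le n$ observations by arbitrary pairs. We put $\eps=k/n$ and $d_0=s\log(ep/s)$, so that $d_0=p$ in the dense case $s=p$. We write $\angle(\bu,\bth)\in[0,\pi/2]$ for the angle between the lines spanned by $\bu$ and $\bth$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

For two probabilities let $D_{PQ}=(dP-dQ)/(dP+dQ)$ and define
\begin{equation}\label{eq:H}
H_\tau(P,Q)=\int\min\{|D_{PQ}|,\tau\}\,|dP-dQ|,\qquad 0<\tau\le1 .
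\end{equation}
With $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ we have $h^2\le H_1\le2h^2$. As $\tau\to0$, $H_\tau/\tau$ tends to twice the total variation distance $\TV$. The parameter $\tau$ is a clipping level, and $\tau\eps$ is the order of the damage that the outliers can do to an average clipped at that level.

Let $\cH_\tau(\alpha)=H_\tau(P_{(a,r\bth)},P_{(a,r\bth')})$, where $\bth'$ is a unit vector with $\bth^\top\bth'=\cos\alpha$. By rotation invariance this depends only on $f$, $a$, $r$, $\alpha$ and $\tau$. The modulus is
\begin{equation}\label{eq:modulus}
\Delta(\kappa,\eps)=\sup\big\{\alpha\le\tfrac\pi2:\ \cH_\tau(\alpha')\le\kappa+\tau\eps\ \text{ for all }0\le\alpha'\le\alpha,\ 0<\tau\le1\big\}.
\end{equation}
It does not involve the dimension.

\section{Estimators based on smoothed scores}\label{sec:est}

The estimators use the values $k$ and $s$, two tuning constants $N$ and $d$, and universal constants $K_1$, $K_2$, $K_3$ and $c_0=10^{-4}$. There are three versions.
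\begin{itemize}
\item[I] Arbitrary outliers. For a symmetric matrix, $\|\A\|_*=\max_{\be\in\cE}|\be^\top\A\be|$, where $\cE$ is the set of unit vectors with at most $4s+6$ non-zero entries. If $s=p$ this is the operator norm.
\item[II] Arbitrary outliers. Here $\|\A\|_*$ is the Euclidean norm of the $(4s+6)^2$ entries of $\A$ that are largest in absolute value.
\item[III] Only responses may be replaced. No matrix norm is needed.
\end{itemize}
Let $M_\tau=\sqrt{\log(e/\tau)}$, with $0\cdot M_0=0$. Put $\bar\eps=\eps$ in versions I and II, and $\bar\eps=\eps M_\eps$ in version III. Define
\[
\Lambda_\tau=\frac dn+\tau M_\tau\bar\eps,\qquad k'=\min\Big\{n,\,k+\Big\lceil\frac{K_1d}{\log n}\Big\rceil\Big\},\qquad\eps'=\frac{k'}n .
\]
We use the grids $\mathcal G=\{j/N:j\in\mathbb Z,\ |j|\le N^2\}$ and $\mathcal T=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. Let $\Omega_j=\{\omega\in[0,1]^n:\sum_i(1-\omega_i)\le j\}$. The vector $[\bg]_j$ keeps the $j$ entries of $\bg$ that are largest in absolute value and sets the others to zero.

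Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\xi\in\mathcal G^3$ consider the density
\begin{equation}\label{eq:nu}
\nu(w)\propto f(y\mid\xi_0+\xi_1z+\xi_2w)\,\varphi(w),\qquad w\in\mathbb R,
\end{equation}
with mean $m=m_\xi(z,y)$ and mode $b=b_\xi(z,y)$. The mean $m$ is $\xi_2$ times the score of the model in which normal noise of variance $\xi_2^2$ is added to the linear predictor. We pass it through the redescending function
\[
\psi_\tau(m)=\sign(m)\min\{|m|,\ \tau,\ \tau/|m|\}.
\]

\noindent{\itshape Examining a direction.} Given a unit vector $\bu$, let $\Pi=\mathbf I-\bu\bu^\top$. For each $(\xi,\tau)\in\mathcal G^3\times\mathcal T$ compute, from the observed sample,
\[
\phi_i=\psi_\tau\big(m_\xi(\bu^\top\x_i,y_i)\big),\qquad\hat V=\avg\phi_i^2,\qquad\A_i=\phi_i^2\,\Pi(\x_i\x_i^\top-\mathbf I)\Pi .
\]
Let $\omega\in\Omega_{k'}$ minimize $\|\avg\omega_i\A_i\|_*$ up to $n^{-2}$, and let $\hat\lambda$ be the value attained. In version III take $\omega_i=1$ and $\hat\lambda=0$. Put
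\[
\bg=\avg\omega_i\phi_i\Pi\x_i,\qquad\hat\bg=[\bg]_{2s+3},\qquad\hat B=\{\Lambda_\tau(\hat V+\Lambda_\tau)+\eps'\hat\lambda\}^{1/2}.
\]
If $\|\hat\bg\|\ge K_2\hat B$ for some $(\xi,\tau)$, we \emph{reject} $\bu$ and return the plane $F(\bu)$ spanned by $\bu$ and this $\hat\bg$. Otherwise we \emph{accept} $\bu$. The weights do not penalize leverage along $\bu$. How far into the tail the estimator goes is decided by the choice of $(\xi,\tau)$.

\smallskip
\noindent{\itshape Stage 1.} Let $\bth_0=(1,0,\dots,0)^\top$ and $\delta_t=2^{1-t}$. For $t=0,1,\dots$ proceed as follows.
\begin{enumerate}
\item If $\delta_t\le N^{-2}$, stop with $\hat\bth=\bth_t$.
\item By a fixed rule, choose orthonormal vectors $\be$ and $\be'$, orthogonal to $\bth_t$ and supported on the first three coordinates. Examine the directions of $\bth_t$, $\bth_t+\delta_t\be$ and $\bth_t+\delta_t\be'$. If one of them is accepted, stop and call it $\hat\bth$.
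\item Otherwise let $\bth^+$ be a unit vector that minimizes the sum of the squared distances to the three planes. Round the entries of $[\bth^+]_s$ to the nearest multiple of $c_0\delta_t/\sqrt s$, and normalize to get $\bth_{t+1}$.
\end{enumerate}

\noindent{\itshape Stage 2.} The candidates are the laws $P_{(\xi_0,\xi_1\hat\bth)}$ with $\xi_0,\xi_1\in\mathcal G$. For two candidates $Q$ and $Q'$, let $\phi_{QQ'\tau}$ be $D_{QQ'}$ clipped to $[-\tau,\tau]$. We write $Q\phi$ for expectations and $\hat P_n$ for the empirical law of the observed sample. The estimator $\hat\bb$ is the parameter of a candidate that minimizes
\[
\mathcal C(Q)=\max_{Q',\,\tau\in\mathcal T}\frac{|\hat P_n\phi_{QQ'\tau}-Q\phi_{QQ'\tau}|-H_\tau(Q,Q')/4}{\Lambda_\tau}.
\]

\noindent{\itshape The exhaustive estimator.} This modification of version I removes the factor $M_\tau$, at no polynomial cost guarantee. Let $\Lambda^\circ_\tau=d/n+\tau\eps$. Whenever version I accepts $\bu$, we make a second check. For each $(\xi,\tau)$, let $\phi_i$ now be $b_\xi(\bu^\top\x_i,y_i)$ clipped to $[-\tau,\tau]$, with $\hat V$ defined accordingly. Let $\mathcal V$ be the set of unit vectors $\bv'\perp\bu$, with at most $2s+3$ non-zero entries, such that
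\begin{equation}\label{eq:check}
\Big|\avg\phi_i\sign(\be^\top\x_i)\Big|\le K_3\{\Lambda^\circ_\tau(\hat V+\Lambda^\circ_\tau)\}^{1/2}
\end{equation}
for all $(\xi,\tau)$ and all $\be\in\cE$ orthogonal to $\bu$ and $\bv'$. If $\mathcal V$ is non-empty and any two of its elements make an angle of at most $c_0/2$, we reject $\bu$ and return the plane spanned by $\bu$ and an element of $\mathcal V$. Otherwise $\bu$ remains accepted. Stage 2 uses $\Lambda_\tau^\circ$ in place of $\Lambda_\tau$.

\section{Selection of the tuning constants}\label{sec:tuning}

The grid must be wide and fine enough, and $d$ must pay for its size.
\begin{itemize}
\item[B1] $N$ is an integer with $N\ge\max\{n,|a|,r\}$, and $\TV(P_{\bb},P_{\bb_*})\le n^{-2}$ whenever $\|\bb-\bb_*\|\le1/N$.
\item[B2] $d\ge d_0+\log N$. In version II, $d\ge s^2\log(ep)+\log N$.
\end{itemize}
Assumption B1 does not restrict the model. By A2 and Scheff\'e's lemma it holds for all large $N$. For logistic regression any $N\ge\max\{n^2,|a|,r\}$ will do. For Poisson regression, the conditional total variation distance is at most $|e^\eta-e^{\eta_*}|\le|\eta-\eta_*|(e^\eta+e^{\eta_*})$. By the Cauchy--Schwarz inequality it is enough that $N\ge Cn^2e^{|a|+(r+1)^2}$. Thus $N$ can be taken polynomial in $n$ when $|a|+r^2=O(\log n)$.

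\section{Minimax and robustness results}\label{sec:results}

Our first result identifies the minimax error at a given intercept and signal strength.

\begin{theorem}[Minimax error]\label{th:minimax}
Assume A1 and A2.
\begin{enumerate}
\item[(a)] Assume also B1 and B2. With probability at least $1-e^{-d}$, and for every replacement of at most $k$ observations, the exhaustive estimator satisfies
\[
\angle(\hat\bth,\bth)\le\Delta(Cd/n,\,C\eps),\qquad H_\tau(P_{\hat\bb},P_{\bb_*})\le C(d/n+\tau\eps)\quad\text{for all }\tau\in(0,1].
\]
\item[(b)] Let $k\ge d_0$, and let $\tilde\bth$ be any estimator, which may depend on $a$ and $r$. There are an $s$-sparse direction $\bth$ and a randomized rule that replaces at most $k$ responses such that, with probability at least $1/4$,
\[
\angle(\tilde\bth,\bth)>\tfrac1{10}\,\Delta(cd_0/n,\,c\eps).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
When $k\ge d_0$ and $d$ is of order $d_0$, the two bounds differ by the factor $10$ and by universal factors in the sample size and the number of outliers. The upper bound allows leverage outliers, while the lower bound uses none. Hence, in this range and for an adversary who sees the sample, corrupting the covariates is no more harmful than corrupting a constant multiple as many responses.
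\end{remark}

The next theorem concerns the three versions of Section \ref{sec:est}.

\begin{theorem}[Polynomial time]\label{th:poly}
Assume A1, A2, B1 and B2, and consider version I, II or III. With probability at least $1-e^{-d}$, for every replacement of at most $k$ observations (of at most $k$ responses in version III),
\begin{gather}
H_\tau(P_{\hat\bb},P_{\bb_*})\le C(d/n+\tau M_\tau\bar\eps)\quad\text{for all }\tau\in(0,1],\label{eq:main}\\
\angle(\hat\bth,\bth)\le\Delta(Cd/n,\,C\bar\eps M_{\bar\eps}).\label{eq:angle}
\end{gather}
In particular,
\begin{equation}\label{eq:tv}
h^2(P_{\hat\bb},P_{\bb_*})\le C(d/n+\bar\eps),\qquad\TV(P_{\hat\bb},P_{\bb_*})\le C\big(\sqrt{d/n}+\bar\eps M_{\bar\eps}\big).
\end{equation}
Version I with $s=p$, and versions II and III with any $s$, run in time polynomial in $n$, $p$, $N$ and the length of the data, if one- and two-dimensional integrals of known functions are counted as single operations.
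\end{theorem}

\begin{remark}
The quantity $\bar\eps M_{\bar\eps}$ equals $\eps\sqrt{\log(e/\eps)}$ in versions I and II, and is at most $\eps\log(e/\eps)$ in version III. For normal means, statistical query lower bounds suggest that neither the factor $\sqrt{\log(1/\eps)}$ nor the dependence on $s^2$ can be avoided in polynomial time (Diakonikolas et al., 2017). Some condition like A2 also seems necessary. If the success probability of a binary response is a step function of the linear predictor, there is evidence of a polynomial gap between statistical and computational limits (Diakonikolas et al., 2023). We prove no computational lower bound here.
\end{remark}

\begin{remark}\label{rem:examples}
For logistic regression with $a=0$ and any $r\ge1$, we have $\Delta(\kappa,\eps)\le C(\sqrt{\kappa/r}+\kappa+\eps)$. For Poisson regression with $\|\bb_*\|\le R$, versions I and II satisfy
\[
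\min\{1,\|\hat\bb-\bb_*\|\}\le C_R\big(\sqrt{d/n}+\eps\sqrt{\log(e/\eps)}\big),
\]
where $C_R$ depends only on $R$. For normal covariates this improves the bias bound of Awasthi et al.\ (2022). Both claims are checked in Appendix \ref{app:examples}.
\end{remark}

\section{Example: Poisson regression}\label{sec:poisson}

Let $y\mid\x$ be Poisson with mean $\exp(r\bth^\top\x)$. Fix $\rho>0$ and $0<\gamma\le1$, and consider a sequence of problems with
\begin{equation}\label{eq:scaling}
\kappa=\frac{d_0}n\to0,\qquad d_0\ge\log n,\qquad r=\rho\sqrt{2\log(1/\kappa)},\qquad k=\lceil n\kappa^\gamma\rceil .
\end{equation}
By Section \ref{sec:tuning} we may take for $N$ a power of $n$ that depends on $\rho$. Then $d=d_0+\log N$ is of order $d_0$. Define
\begin{equation}\label{eq:exponent}
E(\rho,\gamma)=\max_{0\le\zeta\le\sqrt\gamma}\Big[\rho\zeta+\min\Big\{\frac{1-\zeta^2}2,\ \gamma-\zeta^2\Big\}\Big].
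\end{equation}

\begin{theorem}[Poisson exponent]\label{th:poisson}
Assume A1 and \eqref{eq:scaling}, and let $\iota>0$.
\begin{enumerate}
\item[(a)] With probability tending to one, and uniformly over the contaminations that each version allows, versions I and III satisfy $\|\hat\bb-\bb_*\|\le\kappa^{E(\rho,\gamma)-\iota}$.
\item[(b)] Eventually along the sequence, every estimator has error larger than $\kappa^{E(\rho,\gamma)+\iota}$ with probability at least $1/4$, for some $s$-sparse $\bth$ and some rule that replaces at most $k$ responses.
\end{enumerate}
\end{theorem}

Thus the exponent is attained in polynomial time if $s=p$ or if only responses are contaminated. With $\zeta_0=\sqrt{\max\{2\gamma-1,0\}}$, the maximization in \eqref{eq:exponent} gives Table \ref{tab}.

\begin{table}[ht]\centering\small
\begin{tabular}{llll}\hline
Signal strength&Maximizer $\zeta$&$E(\rho,\gamma)$&Error, up to $\kappa^{o(1)}$\\\hline
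$\rho\le\zeta_0$&$\rho$&$(1+\rho^2)/2$&$\sqrt\kappa\,e^{-r^2/4}$\\
$\zeta_0\le\rho\le2\zeta_0$&$\zeta_0$&$\rho\zeta_0+1-\gamma$&$(\kappa/\eps)\,e^{-r\sqrt{\log(\kappa/\eps^2)/2}}$\\
$2\zeta_0\le\rho\le2\sqrt\gamma$&$\rho/2$&$\gamma+\rho^2/4$&$\eps\,e^{-r^2/8}$\\
$\rho\ge2\sqrt\gamma$&$\sqrt\gamma$&$\rho\sqrt\gamma$&$e^{-r\sqrt{\log(1/\eps)/2}}$\\\hline
\end{tabular}
\caption{Minimax error in Poisson regression.}\label{tab}
\end{table}

The maximizer says which leverage points determine the accuracy. They are the observations whose linear predictor lies about $\zeta\sqrt{2\log(1/\kappa)}$ standard deviations above its mean. In the first regime these carry the Fisher information, and the outliers do not change the exponent. In the last regime they are about as numerous as the outliers.

\begin{remark}
Let $1/2<\gamma<1$ and $\zeta_0<\rho<2\zeta_0$. Without outliers, an error of $\kappa^{E(\rho,1)-o(1)}$ is attainable. With the same $r$ and $\eps$ but an unlimited sample, an error of $\kappa^{\gamma+\rho^2/4-o(1)}$ is attainable, by the proof of part (a) with the term $d/n$ deleted. The exponent $E(\rho,\gamma)$ is strictly smaller than both of these exponents. The minimax error therefore exceeds the sum of the two errors by a power of $1/\kappa$. The observations that give a small variance differ from those that give a small bias, and no estimator can have both.
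\end{remark}

\section{Conclusion}\label{sec:conclusion}

For log-concave likelihoods and standard normal covariates, a single two-point modulus gives the minimax error for the direction of the slope, at every intercept and signal strength, within the range stated after Theorem \ref{th:minimax}. Clipped smoothed scores nearly attain it in polynomial time, in the cases listed in Theorem \ref{th:poly}. In Poisson regression the result says how far into the tail of the design a robust estimator has to go.

The covariance of the covariates and an upper bound on the number of outliers are assumed known. The lower bound does not cover $k<d_0$. The algorithm is polynomial but has not been tuned for practical use, and we report no simulations. Unknown covariance and non-normal designs remain open.

\appendix

\section{Proofs}\label{app:proofs}

Let $G_\tau(t)=\min\{t^2,\tau|t|,\tau\}$. Then $G_\tau(t+t')\le4G_\tau(t)+4G_\tau(t')$ and $m\psi_\tau(m)=G_\tau(m)$. We often use that $\tau M_\tau\le1\le M_\tau$ and $\tau M_\tau\eps'\le C\Lambda_\tau$.

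A bound $H_\tau\le C\Lambda_\tau$ on $\mathcal T$ extends to all $\tau\in(0,1]$. Indeed, $H_\tau$ is nondecreasing in $\tau$, we have $\Lambda_{\tau'}\le2\Lambda_\tau$ for $\tau\le\tau'\le2\tau$, and $H_\tau\le2/n$ for $\tau\le1/n$. The same holds for $\Lambda^\circ_\tau$.

For Bernstein's inequality, net arguments and entropy bounds for Vapnik--Chervonenkis (VC) classes we refer to Vershynin (2018).

\subsection{Auxiliary results}

\begin{lemma}\label{lem:H}
Let $P,Q,Q'$ be probabilities and write $H=H_\tau(P,Q)$.
\begin{enumerate}
\item[(a)] $H\le10H_\tau(P,Q')+10H_\tau(Q',Q)$.
\item[(b)] $\frac12G_\tau(\TV(P,Q))\le H\le2G_\tau(h(P,Q))$, and $H\le2\tau\TV(P,Q)$.
\item[(c)] If $|\phi|\le\tau$, then $P\phi^2\le3Q\phi^2+3H$ and $|P\phi-Q\phi|\le H+\sqrt{H(P\phi^2+Q\phi^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p_1,p_2,p_3$ be the values of the three densities at a point. By symmetry we may assume $|p_1-p_3|\ge|p_1-p_2|/2$. Then
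\[
\frac{|p_1-p_3|}{p_1+p_3}\ge\frac{|p_1-p_3|}{2p_1+|p_1-p_3|}\ge\frac{|p_1-p_2|}{5(p_1+p_2)},
\]
so the inequality holds for the integrands.

(b) The upper bounds follow from $H_1\le2h^2$ and $\TV\le\min\{h,1\}$. For $0<t\le\tau$, splitting at $|D_{PQ}|=t$ gives $2\TV\le H/t+2t$. Take $t=\min\{\tau,\TV/2\}$.

(c) Where $dP>3\,dQ$ we have $dP\le\frac32|dP-dQ|$ and $\min\{|D_{PQ}|,\tau\}\ge\tau/2$. This gives the first bound. For the second, the set $\{|D_{PQ}|>\tau\}$ contributes at most $H$. On its complement apply the Cauchy--Schwarz inequality.
\end{proof}

Under A2, the density \eqref{eq:nu} is $\varphi$ times a positive log-concave function. The next lemma compares such a density with the normal one. We write $\E_0$ for expectation under $N(0,1)$.

\begin{lemma}\label{lem:1d}
Let $\nu$ be a density such that $\nu/\varphi$ is positive and log-concave. Let $m$, $\sigma^2$ and $b$ be its mean, variance and mode, and define $q$ by $\nu(b)=\varphi(0)/(1-q)$. Then $0\le q<1$ and the following hold.
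\begin{enumerate}
\item[(a)] $\E_\nu e^{t(w-m)}\le e^{t^2/2}$ for all $t$, and $\sigma^2\le1-q^2/4$.
\item[(b)] $\TV(\nu,N(b,1))\le q$, $\ |m-b|\le Cq\sqrt{\log(e/q)}$ and $1-\sigma^2\le Cq\log(e/q)$.
\item[(c)] There is a universal $K$ such that $U(w)=\min\{w^2,K^2\}$ satisfies
\[
\E_0U-\E_\nu U\ge cq-C\min\{m^2,1\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nu(b+t)=\varphi(t)e^{-\chi(t)}/(1-q)$, where $\chi$ is convex and $\chi(0)=0$. Since $b$ is the mode, $0$ is a subgradient of $\chi$ at $0$, and so $\chi\ge0$. Put $g=1-e^{-\chi}\in[0,1)$. Then $\E_0g=q$, and the even part $g_e$ of $g$ is nondecreasing in $|t|$. For any function $\ell$ of polynomial growth,
\begin{equation}\label{eq:cov}
\E_0\ell-\E_\nu\ell(w-b)=\Cov_0(\ell,g)/(1-q).
\end{equation}

(a) Let $F$ be the distribution function of $\nu$. The map $T=F^{-1}\circ\Phi$ satisfies $0\le T'\le1$ (Caffarelli, 2000), so Gaussian concentration gives the first claim. The function $I=\nu\circ F^{-1}$ is concave and nonnegative on $(0,1)$ (Bobkov, 1996), with maximum $\varphi(0)/(1-q)$. It is therefore at least $1-q/2$ times its maximum on an interval of length $q/2$. When $\Phi(t)$ lies in this interval,
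\[
T'(t)=\frac{\varphi(t)}{I(\Phi(t))}\le\frac{1-q}{1-q/2}\le1-\frac q2 .
\]
The Gaussian Poincar\'e inequality gives $\sigma^2\le\E_0T'^2\le\E_0T'\le1-q^2/4$.

(b) The first bound follows from $(1-q)\nu(b+t)\le\varphi(t)$. Since $0\le g\le1$ and $\E_0g=q$, we have $\E_0|t|^jg\le Cq\log^{j/2}(e/q)$ for $j=1,2$. If $q\le1/2$, the other two bounds follow from \eqref{eq:cov} with $\ell(t)=t$ and $\ell(t)=t^2$. For any $q$ we have $\Cov_0(t^2,g)=\Cov_0(t^2,g_e)\ge0$, so that $|m-b|\le1$. This settles the case $q>1/2$.

(c) Let $K\ge2$, and suppose first that $q$ is small. Then $g(\pm2)\le q/\Phi(-2)\le3/4$. Convexity gives $\chi(\pm1)\le\chi(\pm2)/2$, and hence $g(\pm1)\le\frac23g(\pm2)$. For independent standard normal variables $t$ and $t'$,
\[
\Cov_0(U,g)=\tfrac12\E\big[\{U(t)-U(t')\}\{g_e(t)-g_e(t')\}\big],
\]
and the integrand is nonnegative. If $|t|\ge2$ and $|t'|\le1$, or vice versa, it is at least $g_e(\max\{|t|,|t'|\})$. Therefore
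\[
\Cov_0(U,g)\ge\mathbb P(|t'|\le1)\,\mathbb P(|t|\ge2)\,q .
\]
Next, $U(t+b)\le U(t)+2bt\,\mathbb I_{\{|t|\le K\}}+b^2$. By \eqref{eq:cov}, the mean of $t\,\mathbb I_{\{|t|\le K\}}$, for $t=w-b$ and $w\sim\nu$, is at most $Cq\sqrt{\log(e/q)}$ in absolute value. Together with (b) this gives
\[
\E_0U-\E_\nu U\ge cq-4m^2-Cq^2\log(e/q),
\]
with constants that do not depend on $K$. Hence there is a universal $q_0>0$ such that
\begin{equation}\label{eq:deficit}
\E_0U-\E_\nu U\ge cq-4m^2
\end{equation}
for all $q\le q_0$ and $K\ge2$. Now choose $K$ so that $\E_0U\ge1-q_0^2/8$. If $q>q_0$, part (a) gives $\E_\nu U\le1-q_0^2/4+m^2$, so \eqref{eq:deficit} holds again with a smaller $c$. Finally, the left side of \eqref{eq:deficit} is at least $-K^2$, which covers the case $|m|>1$.
\end{proof}

Let $\bu$ and $\bv$ be orthonormal, and put $z=\bu^\top\x$ and $w=\bv^\top\x$. Let $P$ be the model with parameter $(\xi_0,\xi_1\bu+\xi_2\bv)$. Under $P$, the conditional density of $w$ given $(z,y)$ is \eqref{eq:nu}. We regard $m$, $\sigma^2$, $b$ and $q$ as functions of $(z,y)$, and put $S_\tau=\E G_\tau(m)$. Let $P_0$ be the law under which $(z,y)$ is distributed as under $P$, while $\Pi\x$ is independent of $(z,y)$ and standard normal on $\bu^\perp$.

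\begin{lemma}[Information inequality]\label{lem:info}
Assume A2. Then $\E q\le CS_1$ and, for every $\tau\in(0,1]$,
\begin{align}
H_\tau(P,P_0)&\le C\{\E G_\tau(b)+\tau S_1\}\le C(S_\tau+\tau M_\tau S_1),\label{eq:info}\\
\E[\psi_\tau(m)^2(1-\sigma^2)]&\le C\tau M_\tau(S_\tau+\tau M_\tau S_1).\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Unconditionally $w$ is standard normal, so $\E(\E_\nu U)=\E_0U$. Taking expectations in Lemma \ref{lem:1d}(c) gives $\E q\le CS_1$.

We have $H_\tau(P,P_0)=\E H_\tau(\nu,N(0,1))$. Inserting $N(b,1)$ and using Lemmas \ref{lem:H} and \ref{lem:1d}(b), we get $H_\tau(\nu,N(0,1))\le C\{\tau q+G_\tau(b)\}$. This proves the first inequality in \eqref{eq:info}.

If $q\ge\tau^2$, then $\log(e/q)\le2M_\tau^2$. If $q<\tau^2$, then $q\log(e/q)\le2\tau$. In both cases Lemma \ref{lem:1d}(b) gives
\[
G_\tau(m-b)\le C\tau M_\tau q,\qquad1-\sigma^2\le C(M_\tau^2q+\tau).
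\]
The first bound completes \eqref{eq:info}. The second gives \eqref{eq:var}, because $\psi_\tau(m)^2\le\min\{\tau^2,G_\tau(m)\}$.
\end{proof}

\subsection{Proofs of the upper bounds in Section \ref{sec:results}}

For the next lemma, let $(y_i,\x_i)$ be an i.i.d.\ sample from $P$. Let $\phi_i=\phi(z_i,y_i)$ for a fixed function with $|\phi|\le\tau$, and define $\A_i$ as in Section \ref{sec:est}. Put
\[
V_n=\avg\phi_i^2,\qquad\bar\A_i=\E(\A_i\mid z_i,y_i)=\phi_i^2(m_i^2+\sigma_i^2-1)\bv\bv^\top .
\]
Let $\Pi_0$ be the projection on $\{\bu,\bv\}^\perp$. If $|\phi m|\le\tau$ everywhere, we may also take $\Pi_0=\Pi$.

\begin{lemma}\label{lem:conc}
For each $K\ge1$, with probability at least $1-e^{-Kd}$ and with $C$ depending only on $K$,
\begin{gather}
\sup_{\be\in\cE}\Big|\avg\phi_i\,\be^\top(\Pi\x_i-m_i\bv)\Big|\le C\sqrt{V_nd/n},\label{eq:c1}\\
\sup_{\be\in\cE}\Big|\avg\phi_i\big[\sign(\be^\top\Pi\x_i)-\E\{\sign(\be^\top\Pi\x_i)\mid z_i,y_i\}\big]\Big|\le C\sqrt{V_nd/n},\label{eq:c2}\\
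\sup_{\omega\in\Omega_{2k'}}\Big\|\avg\omega_i\Pi_0(\A_i-\bar\A_i)\Pi_0\Big\|_*\le C\tau M_\tau(V_n+\Lambda_\tau).\label{eq:c3}
\end{gather}
\end{lemma}

\begin{proof}
Condition on all the pairs $(z_i,y_i)$. Take an orthonormal basis of $\bu^\perp$ that contains $\bv$. By Lemma \ref{lem:1d}(a), the coordinates of $\Pi\x_i-m_i\bv$ in this basis are independent, centered and sub-Gaussian with variance proxy one. A union bound over $1/2$-nets of the coordinate spheres that form $\cE$ gives \eqref{eq:c1}, since these nets have at most $e^{Cd}$ points in all.

The halfspaces with normal vector in $\cE$ form a VC class of dimension at most $Cd_0$. Symmetrization and Dudley's integral, for the empirical measure with weights proportional to $\phi_i^2$, bound the mean of the left side of \eqref{eq:c2} by $C\sqrt{V_nd_0/n}$. The bounded differences inequality, with increments $2|\phi_i|/n$, then gives \eqref{eq:c2}.

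For either norm, a net argument gives at most $e^{Cd}$ matrices $\mathbf Q$ with $\|\mathbf Q\|_F\le1$ such that $\|\A\|_*\le2\max_{\mathbf Q}|\langle\A,\mathbf Q\rangle|$ for all symmetric $\A$. Version II uses its stronger form of B2 here. Fix $\mathbf Q$ and let $Y_i=\langle\Pi_0(\A_i-\bar\A_i)\Pi_0,\mathbf Q\rangle$. This is $\phi_i^2$ times a centered quadratic form in $\Pi\x_i-m_i\bv$, plus $\phi_i^2m_i$ times a linear form. The linear form vanishes if $\Pi_0\bv=\mathbf 0$, and otherwise $|\phi_im_i|\le\tau$. By the Hanson--Wright inequality (Rudelson and Vershynin, 2013), there is a universal $C_0$ such that
\[
\mathbb P(|Y_i|>t)\le2\exp\{-t/(C_0\tau|\phi_i|)\}.
\]
Put $L=2C_0\tau^2M_\tau^2$. Since $|\phi_i|\le\tau$ and $M_\tau\ge1$,
\[
\exp(-2\tau M_\tau^2/|\phi_i|)\le e^{-M_\tau^2}e^{-\tau/|\phi_i|}\le|\phi_i| ,
\]
and therefore $\E(|Y_i|-L)_+\le2C_0\tau\phi_i^2$. For every $\omega\in\Omega_{2k'}$,
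\[
\Big|\sum_i\omega_iY_i\Big|\le\Big|\sum_iY_i\Big|+2k'L+\sum_i(|Y_i|-L)_+ .
\]
By Bernstein's inequality, with probability at least $1-4e^{-t}$ both sums on the right are at most $C\tau(nV_n+t)$. Take $t=Cd$ and use a union bound over $\mathbf Q$. Since $\tau M_\tau\eps'\le C\Lambda_\tau$, we obtain \eqref{eq:c3}.
\end{proof}

We also use the following form of Bernstein's inequality. For i.i.d.\ variables $Z_i\in[0,t]$, with probability at least $1-e^{-Kd}$,
\begin{equation}\label{eq:bern}
\tfrac12\E Z-Ctd/n\le\avg Z_i\le2\E Z+Ctd/n .
\end{equation}

\begin{lemma}[Examination of a direction]\label{lem:exam}
Assume A1, A2, B1 and B2. Given $K_1\ge1$, there are $K_2$, $K_3$ and $C$, depending only on $K_1$, with the following property. Fix a unit vector $\bu$ with at most $s+3$ non-zero entries. With probability at least $1-2e^{-K_1d}$, for every admissible contamination,
\begin{enumerate}
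\item[(a)] if $\bu$ is rejected, then $\dist(\bth,F(\bu))\le\frac12c_0\sin\angle(\bu,\bth)$;
\item[(b)] if $\bu$ is accepted, then $\cH_\tau(\alpha)\le C\Lambda_\tau$ for all $\tau\in(0,1]$ and $\alpha\le\angle(\bu,\bth)$.
\end{enumerate}
For the exhaustive estimator, (b) holds with $\Lambda_\tau^\circ$ in place of $\Lambda_\tau$.
\end{lemma}

\begin{proof}
\emph{Reduction to the grid.} Let $J_*$ be a set of $\min\{p,2s+3\}$ coordinates that contains the supports of $\bu$ and $\bth$. Choose a unit vector $\bv\perp\bu$, supported on $J_*$, such that $\bth$ lies in the span of $\bu$ and $\bv$. There is $\xi^*\in\mathcal G^3$ such that $(\xi^*_0,\xi_1^*\bu+\xi_2^*\bv)$ is within $1/N$ of $\bb_*$. Let $P$ be the corresponding model.

By B1, the clean sample can be coupled with a \emph{reference sample} from $P$ that has the same covariates, so that each response differs with probability at most $n^{-2}$. The probability of $j$ or more differences is at most $n^{-j}$. Hence, with probability at least $1-e^{-K_1d}$, the observed sample differs from the reference sample on a set $O$ of at most $k'$ indices.

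There are at most $e^{Cd}$ pairs $(\xi,\tau)$. At a further cost of $e^{-K_1d}$ in probability, we may therefore assume that Lemma \ref{lem:conc} and \eqref{eq:bern} hold on the reference sample wherever we use them. From now on $\phi_i$, $\x_i$, $\A_i$ and $V_n$ refer to that sample, and $m$, $\sigma^2$, $b$ and $q$ refer to $\xi^*$. Note that $|\hat V-V_n|\le\eps'\tau^2$.

\emph{Effect of the outliers.} Fix $(\xi,\tau)$ and write $\Lambda=\Lambda_\tau$. Let $\be\in\cE$ be orthogonal to $\bu$, and put $X_i=\phi_i\be^\top\x_i$, so that $\be^\top\A_i\be=X_i^2-\phi_i^2$. Let $\hat X_i$ be the observed counterpart of $X_i$. In versions I and II, suppose that
\begin{equation}\label{eq:stable}
\Big|\avg\omega_i'\be^\top\A_i\be\Big|\le\lambda\quad\text{for all }\omega'\in\Omega_{2k'} .
\end{equation}
Apply this to the constant weights $1$ and to $\omega_i'=\omega_i\mathbb I_{\{i\notin O\}}$. Since $|\be^\top\A\be|\le\|\A\|_*$, we get
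\[
\avg(1-\omega_i')X_i^2\le2\lambda+2\eps'\tau^2,\qquad\frac1n\sum_{i\in O}\omega_i\hat X_i^2\le\hat\lambda+\lambda+\eps'\tau^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:outliers}
\Big|\be^\top\bg-\avg X_i\Big|\le C\Big\{\sqrt{\eps'(\lambda+\hat\lambda)}+\Lambda\Big\}.
\end{equation}

In version III the left side of \eqref{eq:outliers} is at most $(2\tau/n)\sum_{i\in O}|\be^\top\x_i|$. A Gaussian union bound over sets $O$, signs and a net of $\cE$ shows that this is uniformly at most $C\tau(\eps'M_{\eps'}+\sqrt{\eps'd/n})$. We include this event among those assumed above. Since $\eps'M_{\eps'}\le\eps M_\eps+Cd/n$, inequality \eqref{eq:outliers} holds in version III without the square root term.

\emph{Proof of (a).} Let $\be\in\cE$ be orthogonal to $\bu$ and $\bv$. By \eqref{eq:c3}, condition \eqref{eq:stable} holds with $\lambda=C\tau M_\tau(V_n+\Lambda)$, and then $\eps'\lambda\le C\Lambda(V_n+\Lambda)$. From \eqref{eq:c1} and \eqref{eq:outliers} we obtain $|\be^\top\bg|\le C\hat B$.

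Let $J$ be the union of $J_*$ and the support of $\hat\bg$, and let $\bg_J$ be the restriction of $\bg$ to $J$. The vector $\bg_J-(\bv^\top\bg)\bv$ is orthogonal to $\bu$ and $\bv$ and has at most $4s+6$ non-zero entries. Its norm is therefore at most $C\hat B$. Since $\hat\bg$ is a best $(2s+3)$-sparse approximation of $\bg_J$,
\begin{equation}\label{eq:sound}
\|\hat\bg-(\bv^\top\bg)\bv\|\le C\hat B .
\end{equation}
If $\|\hat\bg\|\ge K_2\hat B$, then $\sin\angle(\hat\bg,\bv)\le C/K_2$. We choose $K_2$ so that this is at most $c_0/2$, and (a) follows. The set $F(\bu)$ is indeed a plane, because $\hat\bg^\top\bg>0=\bu^\top\bg$.

\emph{Proof of (b).} Take $\xi=\xi^*$ and the value $\tau\in\mathcal T$ that maximizes $S_\tau/\Lambda_\tau$, and write $S=S_\tau$. Since $\tau M_\tau\Lambda_1\le\Lambda_\tau$, this choice gives $\tau M_\tau S_1\le S$.

For this score, $\phi_i^2\le\phi_im_i=G_\tau(m_i)\le\tau$. By \eqref{eq:bern},
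\[
\avg\phi_im_i\ge S/2-C\Lambda,\qquad V_n\le2S+C\Lambda .
\]
Moreover $\|\bar\A_i\|_F\le\tau^2$. By \eqref{eq:var} and $\phi^2m^2\le\tau G_\tau(m)$, we have $\E\|\bar\A_i\|_F\le C\tau M_\tau S$. We now use $\|\cdot\|_*\le\|\cdot\|_F$, inequality \eqref{eq:bern}, and \eqref{eq:c3} with $\Pi_0=\Pi$. They give
\[
\Big\|\avg\omega_i'\A_i\Big\|_*\le\lambda:=C\tau M_\tau(S+\Lambda)\quad\text{for all }\omega'\in\Omega_{2k'}.
\]
The indicator of the complement of $O$ is a feasible weight vector, so $\hat\lambda\le\lambda+n^{-2}$. In every version it follows that $\hat B\le C\sqrt{\Lambda(S+\Lambda)}$. Apply \eqref{eq:c1} and \eqref{eq:outliers} with $\be=\bv$, and then \eqref{eq:sound}, to get
\[
\|\hat\bg\|\ge S/2-C\sqrt{\Lambda(S+\Lambda)}.
\]
If $\bu$ is accepted, then $\|\hat\bg\|<K_2\hat B$, and hence $S\le C\Lambda$. By the choice of $\tau$, we have $S_\tau\le C\Lambda_\tau$ for every $\tau\in\mathcal T$. Now \eqref{eq:info}, B1 and Lemma \ref{lem:H} give $H_\tau(P_{\bb_*},P_0)\le C\Lambda_\tau$.

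The law $P_0$ is invariant under the orthogonal maps of $\x$ that fix $\bu$. Since $p\ge3$, such a map can move $\bth$ by any angle $\alpha\le\angle(\bu,\bth)$. By Lemma \ref{lem:H}(a),
\begin{equation}\label{eq:cone}
\cH_\tau(\alpha)\le20H_\tau(P_{\bb_*},P_0),
\end{equation}
which proves (b).

\emph{The exhaustive estimator.} Suppose that version I accepts $\bu$. We have just shown that $S_1\le C\Lambda_1$, so $\tau\E q\le C\tau S_1\le C\Lambda_\tau^\circ$. The outliers change the average in \eqref{eq:check} by at most $2\tau\eps'\le C\Lambda^\circ_\tau$. If $\be\perp\bu,\bv$, the conditional means in \eqref{eq:c2} vanish. Hence $\bv\in\mathcal V$ if $K_3$ is large enough, and (a) holds when the second check rejects.

Suppose instead that it accepts. Then some $\bv'\in\mathcal V$ has $\angle(\bv',\bv)>c_0/4$. Let $\be$ be the unit vector in the direction of $\bv-(\bv^\top\bv')\bv'$. It belongs to $\cE$, it is orthogonal to $\bu$ and $\bv'$, and $\be^\top\bv\ge c$. Take $\xi=\xi^*$, so that $\phi$ is $b$ clipped to $[-\tau,\tau]$ and $\phi^2\le G_\tau(b)$. If $w$ were conditionally $N(b,1)$, then $\be^\top\x$ would be conditionally $N(b\,\be^\top\bv,1)$. By Lemma \ref{lem:1d}(b),
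\[
\phi\,\E\{\sign(\be^\top\x)\mid z,y\}\ge\phi\,\{2\Phi(b\,\be^\top\bv)-1\}-2\tau q\ge cG_\tau(b)-2\tau q .
\]
Put $W=\E G_\tau(b)$. From \eqref{eq:check}, \eqref{eq:c2} and \eqref{eq:bern} we get $cW\le C\sqrt{\Lambda^\circ_\tau(W+\Lambda^\circ_\tau)}$, so that $W\le C\Lambda_\tau^\circ$. The first inequality in \eqref{eq:info}, together with \eqref{eq:cone}, now gives (b) with $\Lambda^\circ_\tau$.
\end{proof}

\begin{lemma}[Three planes]\label{lem:planes}
Let $0<\delta\le2$, let $\bth',\be,\be'$ be orthonormal, and assume $\|\bth'-\bth\|\le\delta$. Let $F_1,F_2,F_3$ be two-dimensional subspaces containing $\bu_1=\bth'$, $\bu_2=\bth'+\delta\be$ and $\bu_3=\bth'+\delta\be'$ respectively. If the unit vectors $\bth$ and $\bth^+$ are both within $2c_0\delta$ of every $F_j$, then $\sin\angle(\bth^+,\bth)\le96c_0\delta$.
\end{lemma}

\begin{proof}
Let $\vartheta=\angle(\bth^+,\bth)>0$, and let $F$ be the span of $\bth$ and $\bth^+$. The unit vector of $F$ orthogonal to $\bth$ is within $4c_0\delta/\sin\vartheta$ of $F_j$. Hence every unit vector of $F$ is within $6c_0\delta/\sin\vartheta$ of $F_j$. The two subspaces have the same dimension, so the same holds with their roles exchanged.

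The projection of $\bth$ on $F_j$ is within $2c_0\delta$ of $F$. It differs from $\bu_j$ by a vector of $F_j$ of norm at most $2\delta$. Therefore
\[
\dist(\bu_j,F)\le2c_0\delta+12c_0\delta^2/\sin\vartheta .
\]
If all three distances were at most $\delta/4$, then $\bth'$, $\be$ and $\be'$ would each be within $1/2$ of $F$. This is impossible, because the squared distances of three orthonormal vectors from a plane sum to at least one. Hence $\delta/8\le12c_0\delta^2/\sin\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:minimax}(a) and \ref{th:poly}]
For the exhaustive estimator, read $\Lambda^\circ_\tau$ for $\Lambda_\tau$ throughout.

\emph{Stage 1.} Call a point \emph{good at step $t+1$} if it is $s$-sparse, lies in the lattice $(c_0\delta_t/\sqrt s)\mathbb Z^p$, and is within $\delta_t/2$ of $\bth$ or $-\bth$. By a volume comparison there are at most $2\binom ps C^s$ such points. Let $\mathcal U$ be the set of directions that the algorithm would examine or return when $\bth_t$ is $\bth_0$ or a normalized good point. This set is not random. There are $O(\log N)$ steps, so $|\mathcal U|\le e^{C_1d}$, where $C_1$ depends only on $c_0$. We take $K_1=C_1+2$ and assume the conclusions of Lemma \ref{lem:exam} for all $\bu\in\mathcal U$.

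We show by induction that, while the algorithm runs, $\bth_t$ is $\bth_0$ or a normalized good point, and $\bth_t$ is within $\delta_t$ of $\bth$ or $-\bth$. This is clear for $t=0$. Assume it at step $t$, and suppose that the three directions are rejected. Each of them has $\sin\angle(\bu,\bth)\le2\delta_t$. By Lemma \ref{lem:exam}(a), $\bth$ is within $c_0\delta_t$ of each plane, and so $\bth^+$ is within $\sqrt3c_0\delta_t$ of each plane. By Lemma \ref{lem:planes}, $\bth^+$ is within $136c_0\delta_t$ of $\bth$ or $-\bth$. Thresholding at most doubles this distance, rounding adds at most $c_0\delta_t$, and normalizing at most doubles it again. Since $546c_0<1/2$, the induction is complete.

Thus $\hat\bth\in\mathcal U$, and
\begin{equation}\label{eq:stage1}
\cH_\tau(\alpha)\le C\Lambda_\tau\quad\text{for all }\tau\in(0,1]\text{ and }\alpha\le\angle(\hat\bth,\bth).
\end{equation}
If $\hat\bth$ was accepted, this is Lemma \ref{lem:exam}(b). If the algorithm stopped because $\delta_t\le N^{-2}$, it follows from B1, since $r\delta_t\le1/N$.

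\emph{Stage 2.} By \eqref{eq:stage1}, B1, rotation invariance and Lemma \ref{lem:H}, some candidate $Q_*$ satisfies $H_\tau(P_{\bb_*},Q_*)\le C\Lambda_\tau$ for all $\tau$. Let $Q$ be any candidate, and put $\phi=\phi_{Q_*Q\tau}$ and $H=H_\tau(Q_*,Q)$. By definition,
\[
Q_*\phi-Q\phi=H,\qquad Q_*\phi^2+Q\phi^2\le H .
\]
Lemma \ref{lem:H}(c) gives $P_{\bb_*}\phi^2\le C(H+\Lambda_\tau)$ and $|P_{\bb_*}\phi-Q_*\phi|\le C\sqrt{\Lambda_\tau(H+\Lambda_\tau)}$.

We apply Bernstein's inequality to the clean sample, with a union bound over $\mathcal U$, all pairs of candidates and $\mathcal T$, at a cost of $e^{-2d}$ in probability. The outliers change $\hat P_n\phi$ by at most $2\tau\eps$. We obtain
\[
|\hat P_n\phi-Q_*\phi|\le C\sqrt{\Lambda_\tau(H+\Lambda_\tau)}\le H/4+C\Lambda_\tau .
\]
Hence $\mathcal C(P_{\hat\bb})\le\mathcal C(Q_*)\le C$. For $Q=P_{\hat\bb}$ this yields
\[
H\le|\hat P_n\phi-Q_*\phi|+|\hat P_n\phi-Q\phi|\le H/2+C\Lambda_\tau .
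\]
By Lemma \ref{lem:H}(a), $H_\tau(P_{\hat\bb},P_{\bb_*})\le C\Lambda_\tau$. The total failure probability is at most $3e^{-2d}\le e^{-d}$. Together with \eqref{eq:stage1}, this proves Theorem \ref{th:minimax}(a) and \eqref{eq:main}.

\emph{The remaining bounds.} Suppose that two laws satisfy $H_\tau\le C\Lambda_\tau$ for all $\tau$. Taking $\tau=1$ bounds $h^2$. Lemma \ref{lem:H}(b) with $\tau=\min\{1,\bar\eps+\sqrt{d/n}\}$ gives $\TV\le C(\sqrt{d/n}+\bar\eps M_{\bar\eps})$. This proves \eqref{eq:tv}. It also shows that $H_\tau\le C(d/n+\tau\bar\eps M_{\bar\eps})$ for all $\tau$. For $\tau\ge\bar\eps$ this follows from $M_\tau\le M_{\bar\eps}$. For $\tau<\bar\eps$ it follows from $H_\tau\le2\tau\TV$ and $2\tau\sqrt{d/n}\le d/n+\tau\bar\eps$. Applied to \eqref{eq:stage1}, this proves \eqref{eq:angle}. The running time is treated in Appendix \ref{app:comp}.
\end{proof}

\subsection{Proof of the lower bound in Section \ref{sec:results}}

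\begin{proof}[Proof of Theorem \ref{th:minimax}(b)]
Let $\kappa=d_0/n$, so that $\kappa\le\eps$. Let $c_1$ be a small constant, and put $\Delta_0=\Delta(c_1\kappa,c_1\eps)$ and $\alpha=\Delta_0/2\le\pi/4$. By continuity $\Delta_0>0$.

Let $\bu$ be the first coordinate vector. There is a $1/2$-separated set of $J\ge\max\{2,e^{cd_0}\}$ unit vectors $\bv\perp\bu$, each with at most $s-1$ non-zero entries. This follows from the sparse Varshamov--Gilbert bound if $s-1\le(p-1)/8$, and from a packing of a sphere otherwise. The directions $\bth_\bv=\cos\alpha\,\bu+\sin\alpha\,\bv$ are $s$-sparse. Any two of them make an angle of at least $\frac12\sin\alpha>\Delta_0/5$. Let $P_\bv$ and $P_\bu$ be the models with intercept $a$ and slopes $r\bth_\bv$ and $r\bu$.

We now move each $P_\bv$ towards $P_\bu$. Let $L=dP_\bv/dP_\bu$, and define, with expectations under $P_\bu$,
\[
T(\tau)=\E(|L-1|-\tau)_+,\qquad V(\tau)=\E\min\{|L-1|,\tau\}^2 .
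\]
For $\tau\le1$ we have $\min\{|L-1|,\tau\}\le3\min\{|L-1|/(L+1),\tau\}$. Therefore
\begin{equation}\label{eq:split}
V(\tau)+\tau T(\tau)=\E\big[|L-1|\min\{|L-1|,\tau\}\big]\le3\cH_\tau(\alpha)\le3c_1(\kappa+\tau\eps).
\end{equation}
In particular $T(1/2)\le T_0:=6c_1\kappa+3c_1\eps$. Let $\tau\in[0,1/2]$ be the smallest value with $T(\tau)\le T_0$. Either $\tau=0$, or $T(\tau)=T_0$ by continuity. In both cases $V(\tau)\le3c_1\kappa$, in the second by \eqref{eq:split}.

Let $\tilde L$ be $L$ clipped to $[1-\tau,1+\tau]$, and let $Z=\E(\tilde L\mid\x)\ge1/2$. Define $dQ_\bv=(\tilde L/Z)\,dP_\bu$. This law has the same covariate distribution as $P_\bv$. Since $\E|Z-1|\le\E|\tilde L-L|=T(\tau)$,
\[
\TV(Q_\bv,P_\bv)\le T_0\le9c_1\eps,\qquad\operatorname{KL}(Q_\bv,P_\bu)\le\E\frac{\operatorname{Var}(\tilde L\mid\x)}{Z^2}\le12c_1\kappa .
\]
The adversary turns the sample from $P_\bv$ into a sample from $Q_\bv$ by a maximal coupling of the responses given the covariates. If this needs more than $k$ changes, the adversary makes none. By Markov's inequality, that happens with probability at most $9c_1$.

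The events $\{\angle(\tilde\bth,\bth_\bv)\le\Delta_0/10\}$ are disjoint. Let $\bar\pi$ be the average over $\bv$ of their probabilities under $Q_\bv^n$. Under $P_\bu^n$ the corresponding average is at most $1/J$. Suppose that $\bar\pi\ge2/3$. By convexity and data processing, the Kullback--Leibler divergence between Bernoulli laws with parameters $2/3$ and $1/J$ is then at most $12c_1d_0$. But this divergence is at least $c\log J$ for all $J\ge2$, which is a contradiction if $c_1$ is small. Hence, for some $\bv$, the estimator fails with probability at least $1/3-9c_1\ge1/4$.
\end{proof}

\subsection{Proofs for the examples}\label{app:examples}

We use two facts about Poisson laws with means $\mu$ and $\mu'=\mu e^t$:
\begin{equation}\label{eq:poi}
h\le|\sqrt\mu-\sqrt{\mu'}|,\qquad\text{and}\qquad\TV\ge c\min\{1,\sqrt\mu\,|t|\}\quad\text{if }\mu\ge1 .
\end{equation}
The first follows from $h^2=2-2\exp\{-(\sqrt\mu-\sqrt{\mu'})^2/2\}$. For the second, let $j=\lceil\mu\rceil$. The derivative of $\mathbb P(y>j)$ with respect to the mean is $\mathbb P(y=j)$. By Stirling's formula this is at least $c/\sqrt\mu$ for means within $\sqrt\mu/2$ of $\mu$. Finally, $|\mu'-\mu|\ge\mu\min\{1,|t|\}/2$.

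Two models share the covariate distribution, so their divergence $H_\tau$ is the mean of the conditional divergences given $\x$. We write $\eta$ and $\eta_*$ for the linear predictors of $\bb$ and $\bb_*$.

\begin{proof}[Proof of Theorem \ref{th:poisson}]
Write $E=E(\rho,\gamma)$, $\ell=\log(1/\kappa)$ and $Z=\bth^\top\x$. For $z=\zeta\sqrt{2\ell}$ we have $e^{rz/2}=\kappa^{-\rho\zeta}$ and $e^{-z^2/2}=\kappa^{\zeta^2}$. Note that $\eps$ is of order $\kappa^\gamma$.

(a) Choose $0\le\zeta<\sqrt\gamma$ and $t>0$ such that
\[
t<\min\{(1-\zeta^2)/2,\ \gamma-\zeta^2\},\qquad\rho\zeta+t>E-\iota .
\]
Put $\tau=\kappa^t$ and $\delta=\kappa^{\rho\zeta+t}$, and let $\|\bb-\bb_*\|\ge\delta$. Then $\eta-\eta_*$ is an affine function of $Z$ and of an independent standard normal variable $W$, and its coefficient vector has norm at least $\delta$. By equivalence of norms, its absolute value is at least $c\delta/(1+z)$ on a subset of $[z,z+1]\times[0,1]$ of area at least $c$.

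This subset has probability $\kappa^{\zeta^2+o(1)}$. On it, by \eqref{eq:poi}, the conditional total variation distance is at least $c\tau/(1+z)$. Lemma \ref{lem:H}(b) gives
\[
H_\tau(P_{\bb},P_{\bb_*})\ge\kappa^{\zeta^2+2t+o(1)},
\]
uniformly in such $\bb$. On the other hand, $\Lambda_\tau=\kappa^{1+o(1)}+\kappa^{\gamma+t+o(1)}$, and $\zeta^2+2t<\min\{1,\gamma+t\}$. So \eqref{eq:main} eventually forces $\|\hat\bb-\bb_*\|<\delta$.

(b) Rotate $\bth$ by an angle $\alpha\le\kappa^{E+\iota/2}$, and let $W$ be the second coordinate of $\x$ in the plane of rotation. The event that $Z>\sqrt{2\gamma\ell}$ or $\max\{|Z|,|W|\}>\ell$ has probability $o(\kappa^\gamma)$. It contributes $o(\tau\kappa^\gamma)$ to $\cH_\tau(\alpha)$. Outside this event, the two linear predictors differ by at most $2r\alpha\ell$, which tends to zero.

Cover the remaining values of $Z$ by $(-\infty,1]$, to which we assign $\zeta=0$, and by at most $\ell$ intervals $[z,z+1]$ with $z=\zeta\sqrt{2\ell}$ and $\zeta\le\sqrt\gamma$. Each piece has probability at most $\kappa^{\zeta^2}$. On each piece, by \eqref{eq:poi} and \eqref{eq:exponent}, the conditional Hellinger distance eventually satisfies
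\[
h\le\kappa^{E+\iota/4-\rho\zeta}\le\kappa^{\iota/4}\max\{\kappa^{(1-\zeta^2)/2},\ \kappa^{\gamma-\zeta^2}\}.
\]
By Lemma \ref{lem:H}(b), the piece contributes at most $2\kappa^{\zeta^2}\min\{h^2,\tau h\}\le2\kappa^{\iota/4}(\kappa+\tau\kappa^\gamma)$. Hence $\cH_\tau(\alpha)=o(\kappa+\tau\eps)$, uniformly in $\tau$ and $\alpha$, and eventually $\Delta(c\kappa,c\eps)\ge\kappa^{E+\iota/2}$.

Since $k\ge d_0$, Theorem \ref{th:minimax}(b) applies. It remains to note that any estimator satisfies $\|\tilde\bb-\bb_*\|\ge r\sin\angle(\tilde\bb_1,\bth)$, where any direction may be assigned to $\tilde\bb_1=\mathbf 0$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:examples}]
In the logistic case, write the two linear predictors as $r\{Z\cos(\alpha/2)\pm W\sin(\alpha/2)\}$, with $Z$ and $W$ independent standard normal, and let $\tau=\min\{1,r\alpha\}$. The event $\{W\ge1,\ |Z|\le1/r+\sin(\alpha/2)\}$ has probability at least $c(1/r+\alpha)$. On it, the interval between the two predictors meets $[-2,2]$ in a length of at least $c\tau$. Lemma \ref{lem:H}(b) gives $\cH_\tau(\alpha)\ge c\tau^2(1/r+\alpha)\ge c\tau\alpha$. Comparing this with $\kappa+\tau\eps$ proves the first claim.

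In the Poisson case, use the square of the previous proof with $z=0$. On it the conditional probabilities of $y=0$ differ by at least $c_R\min\{1,|\eta-\eta_*|\}$. Hence $\TV(P_{\bb},P_{\bb_*})\ge c_R\min\{1,\|\bb-\bb_*\|\}$, and \eqref{eq:tv} applies.
\end{proof}

\section{Computational details}\label{app:comp}

Stage 1 examines $O(\log N)$ directions, each with $O(N^6\log n)$ scores. A score requires $O(n)$ one-dimensional integrals. In versions I and II it also requires minimizing a convex function of $\omega$ over the polytope $\Omega_{k'}$, to accuracy $n^{-2}$. The value and a subgradient of this function come from an eigenvalue computation in version I with $s=p$, and from sorting the entries of a matrix in version II. The ellipsoid method therefore solves the problem in polynomial time. Version III needs only averages and sorting. The vector $\bth^+$ is a leading eigenvector of the sum of the three projections, a matrix of rank at most six.

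In Stage 2, the functions $\phi_{QQ'\tau}$ depend on the data only through $(\hat\bth^\top\x,y)$. The criterion thus needs $O(N^8\log n)$ two-dimensional integrals, none of which depends on $p$. This proves the last statement of Theorem \ref{th:poly}. For version I with $s<p$, and for the exhaustive estimator, we claim no polynomial bound.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Avella-Medina, M. and Ronchetti, E. (2018). Robust and consistent variable selection in high-dimensional generalized linear models. \emph{Biometrika} 105.

Awasthi, P., Balcan, M.-F. and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. \emph{J. ACM} 63.

Awasthi, P., Das, A., Kong, W. and Sen, R. (2022). Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

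Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci.} 116.

Bianco, A. M., Boente, G. and Chebi, G. (2022). Penalized robust estimators in sparse logistic regression. \emph{TEST} 31.

Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} 24.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214.

Cantoni, E. and Ronchetti, E. (2001). Robust inference for generalized linear models. \emph{J. Amer. Statist. Assoc.} 96.

Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electron. J. Stat.} 10.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

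Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. \emph{FOCS}.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Diakonikolas, I., Kane, D. and Stewart, A. (2018). Learning geometric concepts with nasty noise. \emph{STOC}.

Diakonikolas, I., Karmalkar, S., Kane, D., Price, E. and Stewart, A. (2019). Outlier-robust high-dimensional sparse estimation via iterative filtering. \emph{NeurIPS}.

Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P. and Zarifis, N. (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.

Diakonikolas, I., Gao, C., Kane, D., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

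Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}.

Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26.

Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. \emph{NeurIPS}.

Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36.

Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

Pensia, A., Jog, V. and Loh, P.-L. (2025). Robust regression with covariate filtering: heavy tails and adversarial contamination. \emph{J. Amer. Statist. Assoc.}

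Prasad, A., Suggala, A. S., Balakrishnan, S. and Ravikumar, P. (2020). Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. B} 82.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Valdora, M. and Agostinelli, C. (2023). Robust penalized estimators for high-dimensional generalized linear models. arXiv:2312.04661.

Valdora, M. and Yohai, V. J. (2014). Robust estimators for generalized linear models. \emph{J. Statist. Plann. Inference} 146.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.

Zarifis, N., Wang, P., Diakonikolas, I. and Diakonikolas, J. (2025). Robustly learning monotone generalized linear models via data augmentation. \emph{COLT}.
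}

\end{document}
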